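# Least Squares over Any Nontrivial Compact Set Is Inadmissible in Multivariate Spherically Symmetric Location Problems

Claude

*Autonomous unpublished manuscript*

## Introduction

We observe $X=\theta+Z$ in $\mathbb R^p$ and estimate $\theta$ under squared error loss. The error $Z$ has a spherically symmetric density $f(\|z\|)$ with finite second moment. Nothing else is known about $f$, not even its scale. The vector $\theta$ is known to lie in a closed set $G$, and the usual estimate is the least squares estimate $P(X)$, a point of $G$ nearest to $X$.

We show that if $p\ge2$ and $G$ is any compact set with more than one point, then a single estimator dominates $P$ for all these densities at once. No convexity or smoothness is assumed, and no residual vector is required. Thus the least squares fit is inadmissible in every regression model, linear or not, with at least two observations, a compact parameter set and a continuous nonconstant mean map. The result extends to penalized least squares under a mild local condition on the penalty. It also extends to closed sets whose closed convex hull contains no line and is not a translate of a cone.

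Bock and Klembeck (1982) treated a smooth convex $G$ as vague information and improved on $X$, for $p\ge3$, by shrinking toward $P(X)$. Their estimators use $f$ through one constant. Here $G$ is a true restriction, the competitor is $P$ itself, and $f$ is not used at all.

For normal errors of known variance, admissible estimators are generalized Bayes and hence analytic (Sacks (1963), Brown (1971)). This rules out most restricted least squares estimators. Charras and van Eeden (1991) studied the inadmissibility of boundary estimators in specified models, and Marchand and Perron (2005) improved on $P$ for a ball and a specified spherical law. Inadmissibility for a given law does not provide an improvement common to all laws. For an interval in $\mathbb R^1$ no common improvement exists (Theorem 3).

The closest results we know with a common improvement use a residual vector and Stein shrinkage in three or more dimensions. These are due to Cellier and Fourdrinier (1995) for linear models and to Fourdrinier, Strawderman and Wells (2006) for convex restrictions such as polyhedral cones. See also Sections 4 and 5 of Brandwein and Strawderman (2012). Our result needs no such dimensions: $G$ may be a curve or a pair of points. In the other direction, Chatterjee (2014) and Chen, Guntuboyina and Zhang (2017) showed that, for normal errors, convex least squares cannot be uniformly improved by more than a universal factor.

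The difficulty comes from errors that barely reach the region where $P$ has been changed. For these, a change may show its cost and none of its benefit. We pay for each correction by a much smaller correction on a slightly larger region, and show that the regions converge. The resulting estimator takes values in the closed convex hull of $G$. Its gain at a fixed noise level may be very small, and it is not proposed for practical use. For compact $G$, however, it can be chosen to remove the entire variance of $P$ as the noise grows (Theorem 2).

## Estimators

Let $G\subset\mathbb R^p$ be closed and nonempty, with closed convex hull $K$. Let $J:G\to[0,\infty)$ be a fixed lower semicontinuous penalty, and let $P(x)$ be any Borel choice of a minimizer of
$$\|x-\theta\|^2+J(\theta),\qquad \theta\in G .$$
Ordinary least squares is the case $J=0$. Write $R(\theta,f,\delta)=E\|\delta(X)-\theta\|^2$.

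**Theorem 1.** Let $p\ge2$ and assume that

(a) $K$ contains no line and is not a translate of a cone;

(b) for each $v\in G$ there are a vector $\xi$ and a constant $C$ such that
$$J(\theta)\ge J(v)+\xi\cdot(\theta-v)-C\|\theta-v\|^2$$
for all $\theta\in G$ near $v$.

Then there is an estimator $\delta$ with values in $K$ such that
$$R(\theta,f,\delta)\le R(\theta,f,P)$$
for every $\theta\in G$ and every spherically symmetric density $f$ with finite second moment. The inequality is strict at every $\theta\in G$ whenever $Z$ has unbounded support.

Note: Condition (a) holds for every compact set with more than one point. Condition (b) holds for $J=0$, for finite convex or $C^2$ functions on $\mathbb R^p$, for $\sum|\theta_i|^q$ with $q>0$, for the number of nonzero coordinates, for the rank of a matrix, and for positive combinations of these.

**Proof of Theorem 1.** Let $S$ be the sphere with center $\theta\in G$ and radius $r$, and let $dS$ be surface area. For a bounded Borel vector field $g$ put
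$$\Gamma(g)=\frac1r\int_S g\cdot(\theta-P)\,dS,\qquad \Lambda(g)=\Gamma(g)-\frac1r\int_S\|g\|^2\,dS .$$
Statements about $\Gamma$ and $\Lambda$ are meant for each $\theta$ and almost every $r$. In polar coordinates,
$$R(\theta,f,P)-R(\theta,f,P+g)=E[2g\cdot(\theta-P)-\|g\|^2]\ge2\int_0^\infty\Lambda(g)\,rf(r)\,dr .$$
We shall find a bounded field $g$, tending to zero at infinity, and a half-line with the following property.

$(*)$ $\Lambda(g)\ge0$ for all spheres centered in $G$. For each bounded part of the half-line, $\Lambda(g)$ has a positive lower bound over those spheres which meet that part.

Every sufficiently large sphere about $\theta$ meets the half-line, and projection onto $K$ does not increase the loss. So $(*)$ proves the theorem, with $\delta$ the projection of $P+g$ onto $K$.

*Coordinates.* Lemma 1 of the Appendix chooses a point of $G$, which we take as the origin. Define
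$$D(x)=\min_{\theta\in G}\{\|x-\theta\|^2+J(\theta)\}-J(0),\qquad \varphi(x)=\|x\|^2-D(x)\ge0 .$$
The lemma provides a hyperplane $\Pi$, a segment $I\subset\Pi$ with endpoint $n$, a compact convex neighborhood $W$ of $I$ in $\Pi$, and a constant $L\ge1$. The vector $n$ satisfies
$$-n\cdot\theta\ge\min(\|\theta\|^2,\|\theta\|),\qquad\theta\in G. \tag{1}$$
For each $\kappa>0$ and all sufficiently large $T$, the lemma also provides a bi-Lipschitz embedding $\Psi:W\times[0,4]\to\mathbb R^p$ with the following properties.

(C1) $D(\Psi(\omega,t))=e^{T+t}$.

(C2) For $\theta\in G$, the distance $\|\Psi(\omega,t)-\theta\|$ is at least $c$ and increases in $t$ at rate at least $c$. Moreover,
$$\|\Psi(\omega',t')-\theta\|\le\|\Psi(\omega,t)-\theta\|\quad\text{if } t-t'\ge L\|\omega-\omega'\|.$$

(C3) $\varphi(\Psi(\omega,t))$ is nondecreasing in $t$ and vanishes for $\omega=n$. Also $\|P(\Psi(\omega,t))\|\le C\|\omega-n\|$. The point $\Psi(n,t)$ depends only on $T+t$, and it moves continuously to infinity along a fixed ray as $T+t$ increases.

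(C4) There are a point $n_*\in I$ and a unit vector $m$ such that, for $0<\varepsilon\le1$ and $0\le t\le4$,
$$\varphi(\Psi(\omega,t))=\varepsilon\quad\text{at a point}\quad\omega=n_*+Y(\varepsilon,t)m\in I.$$
The function $Y$ takes values in $[0,\kappa]$, is nondecreasing in $\varepsilon$, and is $\kappa$-Lipschitz in $t$.

The positive constants $c,C$ may depend on $G$, $J$ and $T$. They never depend on $\theta$ or $r$, or on the parameter $s$ and box $B$ introduced below. The constant $L$ depends on neither $\kappa$ nor $T$.

Represent the sphere $S$ by its height function
$$H(\omega)=\text{length of }\{t\in[0,4]:\|\Psi(\omega,t)-\theta\|<r\}.$$
By (C2), $H$ is $L$-Lipschitz, and for $0<t<4$ the point $\Psi(\omega,t)$ lies on $S$ exactly when $t=H(\omega)$. If $H_0$ is the height function of the sphere with the same radius and center $0$, then (C2) also gives
$$|H-H_0|\le C\|\theta\|. \tag{2}$$
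For $B\subset W\times(0,4)$, let $\chi(B)$ be $1$ if $S$ meets $\Psi(B)$ and $0$ otherwise.

*One correction.* Put $k=p+3$ and $N=3kp$. Let $B=V\times[a,b]$, where $V\subset\Pi$ is compact and convex, $I\subset V$, and $[2,3]\subset[a,b]$. Write $V_s$ for the closed $s$-neighborhood of $V$ in $\Pi$. Set
$$a'=a-3s,\qquad\Delta=Y(s,a')-Y(s^k,a'),\qquad a''=a'-L\Delta,$$
$$B^+=V_{2s}\times[a''-2s,\ b+3s].$$
Suppose that $B^+\subset W\times(0,4)$. We claim that, if $s$ is below a constant independent of $B$, there is a field $g$ vanishing outside $\Psi(B^+)$ such that
$$\|g\|\le s^{-N},\qquad\Gamma(g)\ge\chi(B)-s\chi(B^+). \tag{3}$$

Let
$$\omega_1=n_*+Y(s,a')m,\qquad \omega_2=n_*+Y(s^k,a')m.$$
Let $A_1$ rise linearly from $0$ to $1$ on $[a',b+2s]$, and let $A_2$ do so on $[a''-s,a'']$. Both functions are constant on either side of these intervals. Define
$$\Phi(H)=[A_1(H(n))-A_1(H(\omega_1))]-[A_2(H(n))-A_2(H(\omega_2))].$$
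Put $\eta=s^{3k}$. Two applications of Lemma 2 of the Appendix, with point masses at $\omega_1$ and $\omega_2$, give a field $g'$ with
$$\Gamma(g')\ge\Phi(H)-C\eta/s,\qquad\|g'\|\le C\eta^{1-p}/s .$$

Next let $g''=-C_0s^{-2k}\eta^{1-p}\,n$ on the tube
$$\Psi\big(\{\|\omega-n\|\le\eta\}\times[a''-2s,b+3s]\big),$$
and let $g''=0$ elsewhere. The constant $C_0$ is chosen below. On the tube, (1) and (C3) give
$$n\cdot(P-\theta)\ge\min(\|\theta\|^2,\|\theta\|)-C\eta. \tag{4}$$
The part of $S$ in the tube lies in the image of the graph of $H$ over $\{\|\omega-n\|\le\eta\}$. Its area is therefore at most $C\eta^{p-1}$. If $H(n)\in[a''-s,b+2s]$, it is the whole of that image. In that case its area is at least $c\eta^{p-1}$, and $r\le C(1+\|\theta\|)$.

We now show that, for some constant $0<c_1\le1$,
$$\Gamma(g'+g'')\ge c_1s\,\mathbf 1\{H(n)\in[a-s,b+s]\}-Cs^{k-1}. \tag{5}$$

First suppose $\|\theta\|>s^k$. If $H(\omega_1)>a'$, then $H(\omega_2)>a''$ by the Lipschitz bound. Hence $A_2(H(\omega_2))\ge A_1(H(\omega_1))$ always, and
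$$\Phi(H)\ge A_1(H(n))-A_2(H(n))\ge-\mathbf 1\{H(n)\in[a''-s,b+2s]\}.$$
For small $s$ the right side of (4) is at least $\frac12\min(\|\theta\|^2,\|\theta\|)$, and hence at least $\frac14s^{2k}(1+\|\theta\|)$. A sufficiently large $C_0$ therefore gives
$$\Gamma(g'')\ge2\cdot\mathbf 1\{H(n)\in[a''-s,b+2s]\}.$$
This proves (5) in the first case.

Now suppose $\|\theta\|\le s^k$. By (4) and (2),
$$\Gamma(g'')\ge-Cs^k,\qquad |\Phi(H)-\Phi(H_0)|\le Cs^{k-1}.$$
Put $h_0=H_0(n)$ and $h_i=H_0(\omega_i)$ for $i=1,2$. Since
$$\|\Psi(\omega,t)\|^2=e^{T+t}+\varphi(\Psi(\omega,t)),$$
we have $h_1,h_2\le h_0$. Both brackets in $\Phi(H_0)$ are thus nonnegative.

If the second bracket is positive, then $h_0>0$ and $h_2<a''\le a'$. By (C3) and (C4),
$$e^{T+h_0}\le r^2\le\|\Psi(\omega_2,h_2)\|^2\le e^{T+h_2}+s^k .$$
So the second bracket is always at most $Cs^{k-1}$.

If $H(n)\in[a-s,b+s]$, then $h_0\in[a-2s,b+2s]$ by (2). Either $h_1\le a'$, or
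$$e^{T+h_0}=r^2=\|\Psi(\omega_1,h_1)\|^2\ge e^{T+h_1}+s .$$
The slope of $A_1$ on $[a',b+2s]$ is at least $1/4$, so in either event the first bracket is at least $cs$. This completes the proof of (5).

It remains to pass the gain in (5) to every sphere meeting $\Psi(B)$. Let $A_3$ equal $1$ on $[a-s/2,b+s/2]$, equal $0$ outside $[a-s,b+s]$, and be linear in between. Apply Lemma 2 with $A_3$ and the uniform distribution on $V_s$, obtaining a field $g'''$. If $\chi(B)=1$, then $A_3(H)=1$ on a ball of radius $s/(2L)$ in $V_s$. Hence
$$\Gamma(g''')\ge cs^{p-1}\chi(B)-\mathbf 1\{H(n)\in[a-s,b+s]\}-C\eta/s .$$
Together with (5), this gives, for some constant $c_2>0$,
$$\Gamma(g'+g''+c_1sg''')\ge c_2s^p\chi(B)-Cs^{k-1}.$$
Let $g=(g'+g''+c_1sg''')/(c_2s^p)$. Then $\|g\|\le Cs^{3-N}$ and $\Gamma(g)\ge\chi(B)-Cs^2$. All three fields vanish outside $\Psi(B^+)$, so $\Gamma(g)=\chi(B)=0$ when $\chi(B^+)=0$. This proves (3).

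*Convergence of the regions.* Let
$$\beta=\frac1{4N+4},\qquad s_{j+1}=s_j^{1+\beta}.$$
Choose an integer $\ell$ with $(1+\beta)^\ell\ge k$, so that $s_{j+\ell}\le s_j^k$. Fix $\kappa=1/(10\ell L)$, then any sufficiently large $T$, and finally a sufficiently small $s_0$.

Start with $B_0=I\times[2,3]$, and let $B_{j+1}=B_j^+$, formed with $s=s_j$. To make this recursion well defined in advance, extend $Y(\varepsilon,\cdot)$ continuously by constants outside $[0,4]$. Let $[a_j,b_j]$ be the interval of $B_j$, and let $\Delta_j$ be the corresponding value of $\Delta$. By (C4),
$$\Delta_j\le[Y(s_j,a_j)-Y(s_{j+\ell},a_{j+\ell})]+[Y(s_{j+\ell},a_{j+\ell})-Y(s_{j+\ell},a_j)]+6\kappa s_j .$$
The first brackets telescope, and their partial sums are at most $\ell\kappa$. The second bracket is at most $\kappa$ times the length of $[a_{j+\ell},a_j]\cap[0,4]$. Since $a_j$ decreases, these lengths sum to at most $4\ell$. Therefore
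$$L\sum_j\Delta_j\le\tfrac12+\sum_js_j .$$
It follows that
$$a_j\ge\tfrac32-6\sum_i s_i,\qquad b_j\le3+3\sum_i s_i,$$
and the base of $B_j$ lies within $2\sum_i s_i$ of $I$. For small $s_0$, every $B_j$ lies in $W\times(0,4)$.

*Summing the corrections.* Let $g_j$ be the field given by (3) for $B_j$ and $s_j$. Put
$$\alpha_j=s_j^{2N+2},\qquad g^{(T)}=\sum_{j\ge0}\alpha_jg_j .$$
Then $\alpha_{j+1}=\alpha_js_j^{1/2}$, and
$$\sum_{j\ge i}\alpha_j\|g_j\|\le2s_i^{N+2}\le1.$$

If $S$ meets no $\Psi(B_j)$, then $\Lambda(g^{(T)})=0$. Otherwise let $i$ be the first index with $\chi(B_i)=1$. Then $r\ge c$ by (C2), and the area of $S\cap\Psi(W\times(0,4))$ is at most $C$. The fields $g_j$ with $j<i-1$ vanish on $S$. For $i\ge1$, (3) therefore gives
$$\Lambda(g^{(T)})\ge\tfrac12\alpha_i-\alpha_{i-1}s_{i-1}-C\alpha_{i-1}s_{i-1}^2\ge\tfrac14\alpha_i .$$
For $i=0$ it gives
$$\Lambda(g^{(T)})\ge\tfrac12\alpha_0-C\alpha_0s_0^2\ge\tfrac14\alpha_0.$$

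Finally, take $T_0$ large and set
$$g=\sum_{i\ge1}2^{-i}g^{(T_0+i)} .$$
Each $g^{(T)}$ has bounded support and norm at most $1$, so $g$ is bounded and tends to zero at infinity. By (C3), the segments $\Psi(\{n\}\times[2,3])$ for these values of $T$ fill a half-line. Since $\Lambda$ is concave in $g$, property $(*)$ follows.

q.e.d.

**Remark.** The conclusion holds for any fixed loss $(\delta-\theta)^tQ(\delta-\theta)$ with $Q$ positive definite. If $\mu$ is the least eigenvalue of $Q$, then $P+\mu Q^{-1}g$ reduces that loss by at least $2\mu\,g\cdot(\theta-P)-\mu\|g\|^2$. Now apply $(*)$ and project onto $K$ in the metric of $Q$.

Unrestricted, unpenalized linear parameters may also be present. If $G=G_0\times\mathbb R^d$ and the first factor satisfies the hypotheses, apply the theorem to that factor. Its error is again spherically symmetric.

We next show that the gain can be substantial when the noise is large. For compact $G$ and almost every unit vector $u$, a unique point $v(u)\in G$ maximizes $u\cdot\theta$. With $U$ uniform on the unit sphere, put
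$$\bar\theta=E\,v(U),\qquad\gamma=E\|v(U)-\bar\theta\|^2 .$$
The point $\bar\theta$ is the Steiner point of $K$. If $G$ has more than one point, then $v(u)\ne v(-u)$ almost everywhere, so $\gamma>0$.

**Theorem 2.** Let $p\ge2$, let $G$ be compact with more than one point, and let $J$ satisfy (b). The estimator of Theorem 1 may be chosen so that, for $X=\theta+\sigma Z$, every $\theta\in G$ and every $f$,
$$E\|\delta(X)-\theta\|^2\to\|\bar\theta-\theta\|^2,\qquad E\|P(X)-\theta\|^2\to\|\bar\theta-\theta\|^2+\gamma$$
as $\sigma\to\infty$.

**Proof of Theorem 2.** Comparing $P=P(\theta+ru)$ with $v(u)$ in the criterion gives
$$2r\,u\cdot(v(u)-P)\le(\operatorname{diam}G)^2+J(v(u)).$$
Thus, for almost every $u$, $P(\theta+ru)\to v(u)$ uniformly in $\theta\in G$ as $r\to\infty$. This proves the second limit.

Take $g$ as in $(*)$. Choose $\rho_0$ so large that every sphere centered in $G$ which meets $\{\|x\|\ge\rho_0\}$ also meets the half-line. For $M\ge1$ put
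$$\lambda(\rho)=\frac{\rho}{\rho+M}\mathbf 1\{\rho\ge\rho_0\},\qquad h(x)=\lambda(\|x\|)(\bar\theta-P(x)).$$
The estimator $P+g/2+h$ reduces the loss of $P$ by at least
$$[g\cdot(\theta-P)-\|g\|^2]+[2h\cdot(\theta-P)-\tfrac43\|h\|^2].$$
The first bracket has nonnegative average over $S$, by $(*)$. As $r\to\infty$, the average of the second is
$$\lambda(r)\{2\gamma-\tfrac43\lambda(r)\gamma+o(1)\},$$
uniformly in $\theta$ and $M$. It is therefore positive for $r\ge r_1$, where $r_1$ does not depend on $M$.

For $r<r_1$ the second bracket is $O(1/M)$, and it vanishes unless $S$ meets a fixed bounded part of the half-line. For the spheres which do meet that part, the average of the first bracket has a positive lower bound. So for large $M$ the average reduction is nonnegative for all $r$ and positive for large $r$.

The estimator is bounded and tends to $\bar\theta$ as $\|x\|\to\infty$. Projection onto $K$ preserves these properties, and the first limit follows.

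q.e.d.

**Example:** Let $X_i=\mu_i(\beta)+Z_i$ for $i=1,\dots,p$, with $p\ge2$. Suppose that $\beta$ ranges over a compact set and that $\mu$ is continuous and nonconstant. By Theorem 1, the least squares estimator of the mean vector $\mu(\beta)$ is inadmissible. This covers nonlinear regression, best subset regression with bounded coefficients, and the global least squares fit of a neural network with continuous activations and bounded weights. In particular, for a normal sample of size at least two with unknown variance and mean in $[-1,1]$, the truncated sample mean is inadmissible.

**Example:** For $p\ge2$, let $G$ be the set of vectors of norm at most $\rho$ with at most $d\ge1$ nonzero coordinates. Then $\bar\theta=0$ and $\gamma=\rho^2$. In the limit of Theorem 2, the risk is at least halved at every $\theta\in G$. The same holds for matrices of rank at most $d$ and Frobenius norm at most $\rho$.

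The condition $p\ge2$ cannot be dropped. Nor can the exclusion of lines from $K$, however large $p$ is.

**Theorem 3.** Let $J=0$. Suppose either that $p=1$ and $G=[-1,1]$, or that the complement of $G$ in $\mathbb R^p$ is bounded. If $R(\theta,f,\delta)\le R(\theta,f,P)$ for all $\theta\in G$ and all $f$, then $\delta=P$ almost everywhere.

**Proof of Theorem 3.** Put $g=\delta-P$. Take $Z$ uniform on a ball of radius $r$. Since $\|P(x)-\theta\|\le2\|x-\theta\|$, the average of $\|\delta-\theta\|^2$ over the ball about $\theta$ is at most $4r^2$. So $\delta$ is locally square integrable, and $\delta(\theta)=\theta$ at its Lebesgue points in $G$. Thus $g=0$ almost everywhere on $G$.

In the first case, suppose $g=0$ almost everywhere on $[-b,b]$, where $b\ge1$. Take $\theta=1$ and $r=b+1$. Since $P$ has zero loss on $[b,b+2]$, we get $g=0$ almost everywhere there. Symmetry and induction finish this case.

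In the second case, $g$ has bounded support, and
$$\int[2g\cdot(\theta-P)-\|g\|^2]\,f(\|x-\theta\|)\,dx\ge0. \tag{6}$$
Take $\theta=\rho u$ with $\|u\|=1$, and take $f(r)$ proportional to $\psi(\rho-r)$, where $\psi\ge0$ is continuous with compact support. Dividing by $\rho$ and letting $\rho\to\infty$ gives
$$\int g\cdot u\,\psi(u\cdot x)\,dx\ge0.$$
Replacing $u$ by $-u$ and reflecting $\psi$ shows that equality holds. By linearity it holds for every continuous $\psi$. Taking Fourier transforms gives $\operatorname{div}g=0$.

Now $\theta-P$ is almost everywhere the gradient of the locally Lipschitz function
$$\theta\cdot x-\tfrac12\{\|x\|^2-\operatorname{dist}(x,G)^2\}.$$
Hence $\int g\cdot(\theta-P)\,dx=0$. Using (6) with $Z$ uniform on a large ball gives $g=0$ almost everywhere.

q.e.d.

**Remark.** Some condition on $J$ is also needed. On $G=[-1,1]\times\{0\}\subset\mathbb R^2$, the continuous penalty
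$$J(\theta)=2\int_0^{\theta_1}\operatorname{artanh}y\,dy-\theta_1^2$$
gives $P(x)=(\tanh x_1,0)$. This is the unique Bayes rule for standard normal errors and equal prior masses at the endpoints, so it is admissible. (Gribonval (2011) treats such representations in general.) Here (b) fails at the endpoints.

The extension to concave losses made by Bock and Klembeck has no general counterpart either. For a two-point set, $J=0$ and loss $\|\delta-\theta\|$, the estimator $P$ is the unique Bayes rule under normal errors and the uniform prior.

## Appendix

**Lemma 1.** Under the hypotheses of Theorem 1, the origin may be placed at a point of $G$ so that there exist $\Pi$, $I$, $W$, $n$, $L$ and, for each $\kappa>0$ and all large $T$, a map $\Psi$ satisfying (1) and (C1)–(C4).

**Proof.** Let $\mathcal U$ be the set of vectors $\omega$ for which there are $c,C>0$ with
$$\omega\cdot\theta\le C-c\|\theta\|\qquad\text{for all }\theta\in G. \tag{7}$$
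Let $K_\infty$ be the recession cone of $K$. Passing to limits of directions $\theta/\|\theta\|$ shows that $\omega\in\mathcal U$ exactly when $\omega\cdot y<0$ for all nonzero $y\in K_\infty$. Since $K$ contains no line, $\mathcal U$ is a nonempty open convex cone whose polar is $K_\infty$. (For compact $G$, it is $\mathbb R^p$.) The constants in (7) can be taken uniform on compact subsets of $\mathcal U$.

Choose $\omega$ and $c$ satisfying (7), and put $\psi(\theta)=\frac c2(1+\|\theta\|^2)^{1/2}$. The function $\omega\cdot\theta+\psi(\theta)$ attains its maximum over $G$ at some point $v$. Then $n=\omega+\nabla\psi(v)$ belongs to $\mathcal U$, and for $\theta\in G$,
$$n\cdot(v-\theta)\ge\psi(\theta)-\psi(v)-\nabla\psi(v)\cdot(\theta-v)\ge c'\min(\|\theta-v\|^2,\|\theta-v\|).$$
Move $v$ to the origin and rescale $n$ to obtain (1).

If every $\omega\in\mathcal U$ satisfied $\sup_G\omega\cdot\theta\le0$, we would have $K\subset K_\infty\subset K$, contrary to (a). So some $\bar\omega\in\mathcal U$ has $\sup_G\bar\omega\cdot\theta>0$. This is an open condition and $p\ge2$, so we may take $\bar\omega$ linearly independent of $n$.

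Let $I=[n,\bar\omega]$, let $\Pi\supset I$ be a hyperplane missing the origin, and let $W\subset\mathcal U$ be a compact convex neighborhood of $I$ in $\Pi$. Let $m$ be the unit vector pointing from $n$ to $\bar\omega$. Let $n_*$ be the last point of $I$ in this direction with $\sup_Gn_*\cdot\theta\le0$. Note that $n_*\ne\bar\omega$.

By (b) and $J\ge0$, there is a vector $\xi$ with
$$J(\theta)-J(0)-\xi\cdot\theta\ge-C\min(\|\theta\|^2,\|\theta\|)$$
on all of $G$. Put $x_0=\xi/2+\lambda n$ with $\lambda$ large. By (1), at every point $x=x_0+zn$ with $z\ge0$,
$$\|x-\theta\|^2+J(\theta)-\|x\|^2-J(0)\ge\|\theta\|^2,\qquad\theta\in G. \tag{8}$$
Consequently $\|P(x')\|\le2\|x'-x\|$ for every such $x$ and every $x'$.

The function
$$\varphi(x)=\max_{\theta\in G}\{2x\cdot\theta-\|\theta\|^2-J(\theta)+J(0)\}$$
is convex and nonnegative, and it vanishes at $x_0$ by (8). It is therefore nondecreasing along rays from $x_0$. It is also nonincreasing in the directions $n$ and $n_*$, so it vanishes on the rays from $x_0$ in those directions.

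Now write $x=x_0+z\omega$, with $\omega\in W$ and $z=e^u$. For large $z$, (7) gives, uniformly in $\theta\in G$,
$$c(z+\|\theta\|)\le\omega\cdot(x-\theta)\le C\|x-\theta\|\le C'(z+\|\theta\|). \tag{9}$$
Thus $\partial_u\|x-\theta\|^2$ lies between two positive multiples of $z(z+\|\theta\|)$, and
$$\big\|\nabla_\omega\|x-\theta\|^2\big\|\le L_0\,\partial_u\|x-\theta\|^2 \tag{10}$$
for a constant $L_0$.

The minimizers defining $D(x)$ have norm at most $Cz$. Hence $D$ is locally Lipschitz, and for large $z$,
$$cz^2\le D\le Cz^2,\qquad cz^2\le\partial_uD\le Cz^2,\qquad\|\nabla_\omega D\|\le Cz^2$$
almost everywhere. So, for large $u$, $\log D$ is Lipschitz in $(\omega,u)$ and increases in $u$ at a rate bounded below. For large $\tau$, the equation $\log D=\tau$ then has a unique large solution $u(\omega,\tau)$. This solution is Lipschitz and increases in $\tau$ at a rate bounded below. None of these constants depends on $\tau$.

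Define
$$\Psi(\omega,t)=x_0+e^{u(\omega,T+t)}\,\omega .$$
This map is bi-Lipschitz because $\Pi$ misses the origin. Properties (C1) and (C3) follow from what has been shown, and (9) gives the first sentence of (C2).

For $L$ large, independently of $T$, the inequality $t-t'\ge L\|\omega-\omega'\|$ implies
$$u(\omega,T+t)-u(\omega',T+t')\ge L_0\|\omega-\omega'\|.$$
Applying (10) along the straight segment between the two points in the coordinates $(\omega,u)$ gives the rest of (C2).

For (C4), consider
$$y\mapsto\varphi(x_0+e^u(n_*+ym)),\qquad y\ge0,\quad n_*+ym\in I.$$
This function is convex and vanishes at $y=0$. For each fixed $y>0$ it tends to infinity with $u$, by the choice of $n_*$. For large $u$ it therefore takes each value $\varepsilon\in(0,1]$ at a unique point $y(\varepsilon,u)$. This point increases with $\varepsilon$, and $y(1,u)\to0$ as $u\to\infty$.

Since $\varphi$ is nondecreasing along rays from $x_0$, $y(\varepsilon,u)$ is nonincreasing in $u$. Since $\varphi$ is nonincreasing in the direction $n_*$, $e^uy(\varepsilon,u)$ is nondecreasing in $u$. Hence, on $u\ge u_0$, both $y(\varepsilon,\cdot)$ and its Lipschitz constant are at most $y(1,u_0)$.

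For large $T$, the equation
$$Y=y\big(\varepsilon,\,u(n_*+Ym,T+t)\big)$$
is therefore a fixed point equation for a contraction of $[0,\|\bar\omega-n_*\|]$. Its solution $Y(\varepsilon,t)$ is nondecreasing in $\varepsilon$. Its size and its Lipschitz constant in $t$ tend to zero as $T\to\infty$, uniformly in $\varepsilon$. This is (C4).

q.e.d.

The next lemma uses the tail integral $\int_s^\infty rf(r)\,dr$ of Berger (1975). Bock and Klembeck differentiate it along normals to $G$. We differentiate it along level sets of $D$, which requires no regularity of $G$.

**Lemma 2.** Let $V\subset\Pi$ be compact and convex, with $n\in V$ and $V_\eta\subset W$. Let $\mu$ be a probability measure on $V$. Let $A$ be a Lipschitz function on $[0,4]$ whose derivative vanishes outside an interval $I_A$. Then there is a Borel field $g$, vanishing outside $\Psi(V_\eta\times I_A)$, such that
$$\|g\|\le C\eta^{1-p}\|A'\|_\infty$$
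and
$$\Big|\Gamma(g)-\int A(H(\omega))\,d\mu(\omega)+A(H(n))\Big|\le2L\eta\|A'\|_\infty .$$

**Proof.** Let $\omega$ have law $\mu$. Independently, let $\zeta$ be uniform on the $(p-1)$-dimensional ball of radius $\eta$ about $0$ parallel to $\Pi$. Consider the Lipschitz curves
$$x_t(y)=\Psi(n+\zeta+y(\omega-n),\,t),\qquad0\le y\le1 .$$
Define a vector measure by its action on bounded Borel fields $b$:
$$b\mapsto E\int_0^4A'(t)\int_0^1b(x_t(y))\cdot x_t'(y)\,dy\,dt .$$
For fixed $\omega$ and $y$, the map $(\zeta,t)\mapsto x_t(y)$ is bi-Lipschitz. The expression is therefore bounded in absolute value by
$$C\eta^{1-p}\|A'\|_\infty\int_{\Psi(V_\eta\times I_A)}\|b\|\,dx .$$
So the measure has a density $g$ with the stated bound and support.

By (C1), $D$ is constant on each curve. Fix an interior point $y_0$ at which the curve is differentiable, and put $P_0=P(x_t(y_0))$. The function $\|x_t(y)-P_0\|^2+J(P_0)-J(0)$ is at least this constant, with equality at $y_0$. Hence
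$$(x_t-P(x_t))\cdot x_t'=0$$
almost everywhere on the curve.

Let $f$ be any continuous function with compact support in $(0,\infty)$, and put $F(s)=\int_s^\infty rf(r)\,dr$. For $b(x)=(\theta-P(x))f(\|x-\theta\|)$, the last identity gives
$$\int_0^1b(x_t)\cdot x_t'\,dy=F(\|x_t(1)-\theta\|)-F(\|x_t(0)-\theta\|).$$
By the definition of the height function,
$$F(\|\Psi(\omega,t)-\theta\|)=\int_0^\infty\mathbf 1\{t<H(\omega)\}\,rf(r)\,dr,\qquad 0<t<4.$$
Multiplying by $A'(t)$ and integrating, we obtain
$$\int_0^\infty\Gamma(g)\,rf(r)\,dr=\int_0^\infty E[A(H(\omega+\zeta))-A(H(n+\zeta))]\,rf(r)\,dr .$$
Since $f$ is arbitrary, $\Gamma(g)$ equals the expectation on the right for almost every $r$. Since $H$ is $L$-Lipschitz, removing $\zeta$ changes that expectation by at most $2L\eta\|A'\|_\infty$.

q.e.d.

## References

Berger, J. (1975) "Minimax estimation of location vectors for a wide class of densities". *The Annals of Statistics*, Vol. 3, 1318–1328.

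Bock, M.E. and Klembeck, P. (1982) "Minimax estimators incorporating vague prior knowledge in spherically symmetric location problems". Purdue University Statistics Department Technical Report #82-29.

Brandwein, A.C. and Strawderman, W.E. (2012) "Stein estimation for spherically symmetric distributions: recent developments". *Statistical Science*, Vol. 27, 11–23.

Brown, L.D. (1971) "Admissible estimators, recurrent diffusions, and insoluble boundary value problems". *The Annals of Mathematical Statistics*, Vol. 42, 855–903.

Cellier, D. and Fourdrinier, D. (1995) "Shrinkage estimators under spherical symmetry for the general linear model". *Journal of Multivariate Analysis*, Vol. 52, 338–351.

Charras, A. and van Eeden, C. (1991) "Bayes and admissibility properties of estimators in truncated parameter spaces". *The Canadian Journal of Statistics*, Vol. 19, 121–134.

Chatterjee, S. (2014) "A new perspective on least squares under convex constraint". *The Annals of Statistics*, Vol. 42, 2340–2381.

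Chen, X., Guntuboyina, A. and Zhang, Y. (2017) "A note on the approximate admissibility of regularized estimators in the Gaussian sequence model". arXiv:1703.00542.

Fourdrinier, D., Strawderman, W.E. and Wells, M.T. (2006) "Estimation of a location parameter with restrictions or 'vague information' for spherically symmetric distributions". *Annals of the Institute of Statistical Mathematics*, Vol. 58, 73–92.

Gribonval, R. (2011) "Should penalized least squares regression be interpreted as maximum a posteriori estimation?" *IEEE Transactions on Signal Processing*, Vol. 59, 2405–2410.

Marchand, É. and Perron, F. (2005) "Improving on the MLE of a bounded location parameter for spherical distributions". *Journal of Multivariate Analysis*, Vol. 92, 227–238.

Sacks, J. (1963) "Generalized Bayes solutions in estimation problems". *The Annals of Mathematical Statistics*, Vol. 34, 751–768.
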